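# Optimal Private Learning over the Nuclear-Norm Ball via Squared-Residual Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth convex losses can be minimized privately over the $\ell_1$ ball with almost no dependence on the dimension. For the nuclear-norm ball of $d\times d$ matrices, the known bounds on the sample complexity leave a gap between $\sqrt d$ and $d$. We close this gap through three results. First, we give an eigenvector sampler that is Rényi differentially private at every order against perturbations of bounded *operator* norm. Its error is $O(\sqrt d)$, with no eigengap and no logarithmic factor. Second, we determine the minimax excess empirical risk over the nuclear-norm ball up to universal constants, at every level of smoothness. For unit smoothness it is $\min\{1,s^{2/3},s\sqrt d\}$, where $s=\sqrt{d\ln(1/\delta)}/(\epsilon n)$. We also determine the population risk up to logarithmic factors. Third, we find the optimal error of private top-$k$ PCA for data bounded in any Schatten-$q$ norm with $q\ge2$.

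**Keywords:** Differential Privacy, Convex Optimization, Nuclear Norm, Principal Component Analysis

## 1. Introduction

Nuclear-norm constraints are a standard tool for learning low-rank models, with uses in trace regression, multi-task learning and quantum state estimation. The natural losses in this geometry have gradients of bounded operator norm. Without privacy, a number of samples logarithmic in the dimension suffices to learn them.

In the vector analogue, the $\ell_1$ ball, this advantage survives *differential privacy* (DP). Smooth losses have optimal excess empirical risk $\tilde\Theta((\epsilon n)^{-2/3})$ in high dimension [1], and the population risk is also understood [2, 3]. These algorithms privately select one of the $2d$ vertices of the ball. The nuclear-norm ball has a continuum of extreme points, and selecting among them by the exponential mechanism costs a factor $d$. The best bound we know of for this ball is $\tilde O(d/(\epsilon n))$ [4]. The lower bound inherited from a single column is $\Omega(\sqrt d/(\epsilon n))$ [5].

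**A Motivating Example.** Suppose we fit a $d\times d$ density matrix $X$ to records $(E,y)$, where $0\preceq E\preceq I$ is a measurement and $y\in\{0,1\}$ is its outcome. The loss is $\frac12(\operatorname{tr}EX-y)^2$. Its gradient has operator norm at most $1$, but its Frobenius norm can be of order $\sqrt d$. Adding Gaussian noise to the whole gradient is therefore useful only when $n\gtrsim d$. We will see that $n=\tilde O(\sqrt d)$ records suffice for constant accuracy.

The example leads to a general question.

**What is the optimal rate of private convex optimization over the nuclear-norm ball?**

**Our main theoretical contribution** is the answer. For $d\times p$ matrices with $p\le d$, and for $1$-Lipschitz, $\beta$-smooth losses, put

$$
s=\frac{\sqrt{d\ln(1/\delta)}}{\epsilon n},\qquad \mathcal R=\min\Big\{1,\ s\sqrt p,\ s+\beta^{1/3}s^{2/3}\Big\}. \tag{1}
$$

The minimax excess empirical risk is $\Theta(\mathcal R)$, with universal constants (Theorems 4 and 8). The minimax excess population risk is $\tilde\Theta(n^{-1/2}+\mathcal R)$ (Theorems 6 and 8). The lower bounds assume $e^{-cd}\le\delta\le c/n^2$ for a universal constant $c>0$.

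The main new tool is Algorithm 1. It privately selects a near-top eigenvector under operator-norm sensitivity. Its error is smaller by a factor of order $\sqrt d$ than the usual guarantees of the exponential and Gaussian mechanisms. The same tool gives the optimal error for top-$k$ PCA (Theorem 5).

**Related Works.** Talwar, Thakurta and Zhang [6] treat the nuclear-norm ball through its Gaussian width. Their bounds use the Frobenius Lipschitz constant, which can be $\sqrt p$ here, so their Frank–Wolfe rate becomes $\tilde O(\beta^{1/3}(s\sqrt p)^{2/3})$. Gopi et al. [4] handle arbitrary norms and obtain $O(s\sqrt{p\ln 2p})$ without smoothness. Gaussian mechanisms with spectral notions of sensitivity appear in [7].

Private PCA has been approached by the exponential mechanism [8, 9], Gaussian input noise [10], and noisy power or Oja iterations [11, 12]. The last of these has been combined with Frank–Wolfe for matrix completion [12]. Iterative methods release only matrix–vector products, so they too can be calibrated to the operator norm. Their published guarantees, however, pay for the iterations through eigengap or logarithmic factors. Recent optimal rates for adaptive $k$-PCA [13] and for covariance release under nuclear-norm adjacency [14] concern different models.

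Our optimization loop is the private Frank–Wolfe method of [1] with a new selection step. Our lower bounds use fingerprinting [15, 16], with the padding and replication devices of [5, 17]. Other borrowed ideas are credited where they are used.

## 2. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. Unless stated otherwise, $0<\epsilon\le1$ and $\Lambda=\ln(1/\delta)\ge1$. The symbols $O,\Omega,\Theta$ hide only universal constants. A tilde also hides powers of $\ln(dn/\delta)$.

**Private Matrix Learning.** Let $\mathcal K=\{X\in\mathbb R^{d\times p}:\|X\|_*\le1\}$, where $p\le d$.

**Definition 1 (Admissible Loss).** A convex function $f$ is *admissible* if, for all $X,X'$ in the domain,

$$
\|\nabla f(X)\|\le1,\qquad \|\nabla f(X)-\nabla f(X')\|\le\beta\|X-X'\|_* .
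$$

We allow $\beta=\infty$, in which case $\nabla f$ is a subgradient.

A dataset consists of $n$ admissible losses, and $\hat F$ is their average. Two datasets are neighbors if they differ in one record. The *excess empirical risk* of an algorithm with output $\hat X$ is the worst case of $\mathbb E\hat F(\hat X)-\min\hat F$ over datasets. The *excess population risk* is defined likewise for i.i.d. records, with the mean loss $F$ in place of $\hat F$.

**Rényi Differential Privacy.** An algorithm is $(\epsilon,\delta)$-DP if its output laws $P,Q$ on any two neighbors satisfy $P(\mathcal E)\le e^\epsilon Q(\mathcal E)+\delta$ for all events $\mathcal E$. For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbb E_P(dP/dQ)^{\alpha-1}$.

**Definition 2 (Concentrated DP [18]).** An algorithm is $\rho$-zCDP if $D_\alpha(P\|Q)\le\alpha\rho$ for all neighbors and all $\alpha>1$.

We use four standard facts [18, 19].

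- **(P1)** Post-processing does not increase $D_\alpha$, and bounds on $D_\alpha$ add under adaptive composition.
- **(P2)** $D_\alpha(N(x,\tau^2I)\|N(x',\tau^2I))=\alpha\|x-x'\|_2^2/(2\tau^2)$.
- **(P3)** A bound $D_\alpha\le a$ on all neighbors implies $(a+\frac{\Lambda}{\alpha-1},\delta)$-DP. In particular, $\rho_\star$-zCDP implies $(\epsilon,\delta)$-DP for $\rho_\star=\epsilon^2/(9\Lambda)$. Note that $\sqrt{d/\rho_\star}/n=3s$.
- **(P4)** An $(\epsilon,\delta)$-DP algorithm is $(j\epsilon,je^{j\epsilon}\delta)$-DP for changes of $j$ records.

**From the Ball to the Spectrahedron.** Let $\mathcal D_d=\{Y\in\mathbb R^{d\times d}:Y\succeq0,\ \operatorname{tr}Y=1\}$. For a rectangular matrix $W$, let

$$
\operatorname{dil}(W)=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.
$$

The adjoint of $\operatorname{dil}$ is $\pi(Y)=2Y_{12}$, where $Y_{12}$ is the upper right block. Since $\|\operatorname{dil}(W)\|=\|W\|$, the map $\pi$ does not increase the nuclear norm. For unit vectors $a,b$, it sends $\frac12(a;b)(a;b)^\top$ to the extreme point $ab^\top$ of $\mathcal K$. Hence $\pi(\mathcal D_{d+p})=\mathcal K$, and $f\circ\pi$ is admissible whenever $f$ is. Upper bounds on $\mathcal D_d$ therefore transfer to $\mathcal K$, at the cost of at most doubling $d$.

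## 3. The Squared-Residual Method

The usual exponential mechanism scores a unit vector $u$ by $u^\top Au$. We score it by the squared length of its residual in the eigenvector equation.

**Definition 3 (Residual Distribution).** Let $\mathbb S=\{U\in\mathbb R^{d\times2}:\|U\|_F=1\}$. For a symmetric matrix $B$, let $\mu_B$ be the distribution on $\mathbb S$ with density

$$
\frac{e^{-\|BU\|_F^2/2}}{Z(B)},\qquad Z(B)=\int_{\mathbb S}e^{-\|BU\|_F^2/2}\,dU .
$$

> **Algorithm 1: Squared-Residual Sampling**
>
> **Inputs:** a symmetric $d\times d$ matrix $A$ and a noise level $\sigma>0$.
>
> 1. Set $B=(\lambda_1(A)I-A)/\sigma$.
> 2. Draw $U\sim\mu_B$.
> 3. Choose a column $U_j$ with probability $\|U_j\|_2^2$.
>
> **Output:** $u=U_j/\|U_j\|_2$.

The law $\mu_B$ is a Bingham distribution, so it can be sampled exactly in expected time polynomial in $d$ and $\|B\|$ [20]. We use two columns because this makes a density in the privacy proof log-concave.

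The intuition is as follows. The residual $(\lambda_1I-A)u$ resembles Gaussian noise of scale $\sigma$, so its length is about $\sigma\sqrt d$. Changing $A$ by $H$ moves the residual by at most $2\|H\|$, whatever the rank of $H$. One may thus hope for the privacy of a Gaussian mechanism with sensitivity $2\|H\|$. The difficulty is that the shift depends on $u$, and that $\ln Z(B)$ can change by order $\sqrt d\,\|H\|/\sigma$. We show that the *fluctuations* of the privacy loss are nevertheless dimension-free.

## 4. Squared-Residual Sampling with Optimal Guarantees

Section 4.1 analyzes a single call to Algorithm 1. Section 4.2 derives the learning rates.

### 4.1. The Output of Algorithm 1

**Theorem 1 (Noise level → accuracy).** *Algorithm 1 satisfies $\lambda_1(A)-\mathbb E\,u^\top Au\le\sigma\sqrt{2d}$.*

*Proof.* Work in an eigenbasis of $B$, with eigenvalues $0=b_1\le\dots\le b_d$. Let $x_j$ be the squared norm of row $j$ of $U$. For uniform $U$, the vector $x$ is uniform on the simplex. Under $\mu_B$ its density is therefore proportional to $\exp(-\sum_{j\ge2}b_j^2x_j/2)$.

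Fix $j$ with $b_j>0$ and condition on all $x_l$ with $l\notin\{1,j\}$. Then $x_j$ is an exponential variable of rate $b_j^2/2$, conditioned to lie below some value. Hence $\mathbb E\,b_j^2x_j\le2$, and $\mathbb E\|BU\|_F^2\le2d$. Since $\mathbb E[uu^\top\mid U]=UU^\top$,

$$
\lambda_1(A)-\mathbb E\,u^\top Au=\sigma\,\mathbb E\langle U,BU\rangle\le\sigma\,\mathbb E\|BU\|_F\le\sigma\sqrt{2d}.\qquad\square
$$

**Theorem 2 (Noise level → Rényi privacy).** *There is a universal constant $C_0$ with the following property. Let $0<\rho\le1$ and $\sigma=C_0\Delta/\sqrt\rho$. If $\|A-A'\|\le\Delta$, then the output laws of Algorithm 1 on $A$ and $A'$ satisfy $D_\alpha\le\alpha\rho$ for every $\alpha>1$.*

The proof rests on a concentration inequality.

**Lemma 3.** *Let $B\succeq0$ be singular, and let $E$ be symmetric with $\|E\|\le1$. Put $\xi=\langle BU,EU\rangle$, where $U\sim\mu_B$. There is a number $a$ such that*

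$$
\mathbb E\,e^{t(\xi-a)}\le16\,e^{6t^2}\qquad\text{for all }t\in\mathbb R .
$$

*Proof of Lemma 3.* Completing the square and using $\|EU\|_F\le1$ gives

$$
\mathbb E\,e^{t\xi}\le e^{t^2/2}\,\frac{Z(B-tE)}{Z(B)}. \tag{2}
$$

*A formula for $Z$.* We use the Gaussian representation of Bingham normalizing constants [21]. Let $M$ be symmetric, $y>0$ and $K=M^2+y^2I$. Let $V\in\mathbb R^{d\times2}$ have independent $N(0,K^{-1})$ columns, and let $\phi_K$ be the density of $\|V\|_F^2$. Polar coordinates give

$$
Z(M)=c_d\,\frac{e^{y^2/2}\,\phi_K(1)}{\det K}, \tag{3}
$$

where $c_d$ depends only on $d$.

The variable $\|V\|_F^2$ is a sum of independent exponentials, so $\phi_K$ is log-concave. Its mean is $2\operatorname{tr}K^{-1}$ and its standard deviation is $2\|K^{-1}\|_F$. A log-concave density on $\mathbb R$ with variance one is at most $1$ everywhere, and is at least $1/8$ at its mean [22, Lemma 5.5].

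*The denominator.* Take $K=B^2+y^2I$, with $y$ chosen so that $\operatorname{tr}K^{-1}=1/2$. Because $B$ is singular, such a $y$ exists and satisfies $y^2\ge2$. The mean of $\phi_K$ is then $1$, so

$$
\phi_K(1)\ge\frac1{16\|K^{-1}\|_F}.
$$

*The numerator.* Put $w=\sqrt{y^2+4t^2}$ and $K_t=(B-tE)^2+w^2I$. Then

$$
K_t\preceq2B^2+(y^2+6t^2)I\preceq(2+3t^2)K .
$$

Thus $\|K_t^{-1}\|_F\ge\|K^{-1}\|_F/(2+3t^2)$. Since $\phi_{K_t}(1)\le1/(2\|K_t^{-1}\|_F)$, we obtain

$$
\phi_{K_t}(1)/\phi_K(1)\le8(2+3t^2). \tag{4}
$$

*The determinants.* Define the complex matrix $W=t(B+\mathrm iwI)^{-1}E$. It satisfies

$$
\|W\|\le|t|/w\le\tfrac12,\qquad \|W\|_F^2\le t^2\operatorname{tr}K^{-1}=t^2/2 .
$$

Since $B-tE+\mathrm iwI=(B+\mathrm iwI)(I-W)$,

$$
\det K_t=\det(B^2+w^2I)\,|\det(I-W)|^2\ge\det K\cdot|\det(I-W)|^2 .
$$

For $j\ge2$ we have $|\operatorname{tr}W^j|\le2^{2-j}\|W\|_F^2$. The power series of the logarithm therefore gives

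$$
\ln|\det(I-W)|^2\ge-2\operatorname{Re}\operatorname{tr}W-2\|W\|_F^2\ge-t\,a(w)-t^2,
$$

where $a(w)=2\operatorname{tr}\big(EB(B^2+w^2I)^{-1}\big)$.

Set $a=a(y)$, which does not depend on $t$. Let $b_j$ be the eigenvalues of $B$. Using $b/(b^2+w^2)\le1/(2w)$,

$$
|a(w)-a|\le2\sum_j\frac{4t^2\,b_j}{(b_j^2+y^2)(b_j^2+w^2)}\le\frac{4t^2}{w}\operatorname{tr}K^{-1}\le|t| .
$$

Consequently,

$$
\det K/\det K_t\le e^{ta+2t^2}. \tag{5}
$$

Apply (3) to both terms of the ratio in (2). With (4), (5) and $e^{(w^2-y^2)/2}=e^{2t^2}$, this yields

$$
\mathbb E\,e^{t(\xi-a)}\le16\big(1+\tfrac32t^2\big)e^{9t^2/2}\le16e^{6t^2}.\qquad\square
$$

*Proof of Theorem 2.* Let $B,B'$ be the matrices formed in Step 1. Since $|\lambda_1(A)-\lambda_1(A')|\le\Delta$, we can write $B'=B+\eta E$ with $\|E\|\le1$ and $\eta=2\Delta/\sigma$. Taking $C_0\ge2$ ensures $\eta\le1$. Put

$$
L=\eta\,\xi+\tfrac12\eta^2\|EU\|_F^2 .
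$$

With all expectations under $\mu_B$, we have $d\mu_B/d\mu_{B'}=e^L\,\mathbb Ee^{-L}$.

Lemma 3 and Chernoff's bound give $\Pr[|L/\eta-a|>x+\frac12]\le32e^{-x^2/24}$ for $x\ge0$. So $L/\eta-a$ is sub-Gaussian with a universal constant. Centering preserves this property [23, Sections 2.5–2.6]. Thus $\bar L=L-\mathbb EL$ satisfies $\ln\mathbb Ee^{t\bar L}\le C\eta^2t^2$ for all $t$, with $C$ universal. It follows that

$$
D_\alpha(\mu_B\|\mu_{B'})=\frac{\ln\mathbb Ee^{(\alpha-1)\bar L}}{\alpha-1}+\ln\mathbb Ee^{-\bar L}\le C\eta^2\alpha .
$$

This is at most $\alpha\rho$ once $C_0^2\ge4C$. The rest of Algorithm 1 is post-processing. $\square$

### 4.2. The Trade-off between Privacy and Accuracy

**Theorem 4 (Rényi privacy → empirical risk).** *There is an $(\epsilon,\delta)$-DP algorithm on $\mathcal K$ with excess empirical risk $O(\mathcal R)$.*

*Proof.* Returning $0$ has excess risk at most $1$. Appendix A proves the bound $O(s\sqrt p)$. For the third term of (1), assume $\beta<\infty$ and work on $\mathcal D_d$.

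Start from $X_0=I/d$. For $t=0,\dots,T-1$, obtain $u_t$ by running Algorithm 1 on $-\nabla\hat F(X_t)$, with $\Delta=2/n$ and $\rho=\rho_\star/T$ in Theorem 2. Then set

$$
X_{t+1}=(1-\eta_t)X_t+\eta_tu_tu_t^\top,\qquad\eta_t=2/(t+2).
$$

Given the earlier outputs, the gradients on neighboring datasets differ by at most $2/n$ in operator norm. Privacy follows from Theorem 2, (P1) and (P3).

By Theorem 1, $u_tu_t^\top$ minimizes $\langle\nabla\hat F(X_t),\cdot\rangle$ over $\mathcal D_d$ up to an expected error $\zeta=O(s\sqrt T)$. Let $e_t=\mathbb E\hat F(X_t)-\min\hat F$. The domain has nuclear diameter at most $2$, so smoothness and convexity give

$$
e_{t+1}\le(1-\eta_t)e_t+\eta_t\zeta+2\beta\eta_t^2 .
$$

By induction, $e_T\le\zeta+8\beta/(T+2)$ for $T\ge1$. Choosing $T=\max\{1,\lceil(\beta/s)^{2/3}\rceil\}$ gives $e_T=O(s+\beta^{1/3}s^{2/3})$. $\square$

We next consider top-$k$ PCA. Each record is now a symmetric $d\times d$ matrix whose Schatten-$q$ norm (the $\ell_q$ norm of its eigenvalues) is at most $1$. Let $A$ be the average record. The *error* of a rank-$k$ orthogonal projection $P$ is $\sum_{j\le k}\lambda_j(A)-\langle P,A\rangle$.

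**Theorem 5 (Rényi privacy → top-$k$ PCA).** *For every $q\in[2,\infty]$, there is an $(\epsilon,\delta)$-DP algorithm with expected error $O\big(k^{1-1/q}\min\{1,s\sqrt k\}\big)$.*

*Proof.* By Hölder's inequality, any $P$ has error at most $2k^{1-1/q}$.

For the other bound, let $G$ be standard Gaussian on the space of symmetric matrices with the Frobenius inner product, so that $\mathbb E\|G\|\le2\sqrt d$. Form $Y=A+\tau G$ with $\tau=2k^{1/2-1/q}/(n\sqrt{\rho_\star})$. For $j=1,\dots,k$, obtain $u_j$ by running Algorithm 1 on the compression of $Y$ to $\{u_1,\dots,u_{j-1}\}^\perp$. Use $\Delta=2k^{-1/q}/n$ and $\rho=\rho_\star/(2k)$. Return $\mathsf P(Y)=\sum_ju_ju_j^\top$.

*Accuracy.* The $j$-th compression has top eigenvalue at least $\lambda_j(Y)$. Also $\sigma=O(\tau)$. By Theorem 1, the expected error is at most

$$
k\sigma\sqrt{2d}+2k\tau\,\mathbb E\|G\|=O(k^{3/2-1/q}s).
$$

*Privacy.* A neighboring dataset has average $A+H$, where $H$ has Schatten-$q$ norm at most $2/n$. Write $H=H_1+H_2$, where $H_1$ keeps the $k$ eigenvalues of largest modulus. Then $\|H_1\|_F\le2k^{1/2-1/q}/n$ and $\|H_2\|\le\Delta$.

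Put $Y'=A+H_1+\tau G$, and compare the pairs $(Y,\mathsf P(Y))$ and $(Y',\mathsf P(Y'+H_2))$. Their first components have divergence at most $\alpha\rho_\star/2$ by (P2). Given equal first components, their second components have divergence at most $\alpha\rho_\star/2$ by Theorem 2 and (P1). The second components are the outputs on the two datasets, so (P1) and (P3) finish the proof. $\square$

For the population risk we use a second algorithm. It solves one regularized problem and then releases a private, unbiased, low-rank sample of the solution.

**Theorem 6 (Population risk).** *Let $\ell=\ln(2dn)$ and $\beta<\infty$. There is an $(\epsilon,\delta)$-DP algorithm on $\mathcal K$ with excess population risk*

$$
O\Big(\sqrt{\ell/n}+\ell s\sqrt\Lambda+\beta^{1/3}(\ell s)^{2/3}\Big).
$$

*Combined with [4], this gives excess population risk $\tilde O(n^{-1/2}+\mathcal R)$ for every $\beta\in[0,\infty]$.*

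The proof is in Appendix B. Table 1 collects the rates.

| Task | Earlier upper bound | Optimal rate |
|---|---|---|
| Empirical risk | $\tilde O(s\sqrt d)$ [4] | $\Theta(\min\{s^{2/3},s\sqrt d\})$ |
| Population risk | $\tilde O(n^{-1/2}+s\sqrt d)$ [4] | $\tilde\Theta(n^{-1/2}+\min\{s^{2/3},s\sqrt d\})$ |
| Top-$k$ PCA, $q=\infty$, $k\le d/2$ | $O(ks\sqrt d)$, by the method of [10] | $\Theta(k\min\{1,s\sqrt k\})$ |

*Table 1: Rates for $p=d$, $\beta=1$ and $s\le1$.*

## 5. Matching Lower Bounds

All our privacy lower bounds come from one random dataset. Its rank $r$ plays the role that the support size plays for the $\ell_1$ ball in [1].

**Lemma 7.** *Let $c_0=10^{-8}$, $0<\epsilon\le3$, $e^{-c_0d}\le\delta\le c_0/n^2$ and $1\le r\le d$. There is a random dataset of $n$ matrices in $\mathbb R^{d\times r}$, each of operator norm at most $1$, whose average is $\gamma M$, where:*

*(i) $\gamma$ is deterministic and $\Omega(\min\{1,s\sqrt r\})\le\gamma\le\min\{1,s\sqrt r\}$;*

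*(ii) $\|M\|\le1$ and $\mathbb E\|M\|_F\ge\sqrt r/13$;*

*(iii) every $(\epsilon,\delta)$-DP algorithm whose output satisfies $\|Y\|_F\le1$ has $\mathbb E\langle Y,M\rangle\le\sqrt r/1000$.*

*Proof.* Put $N=rd$ and

$$
\nu=\min\{n,\lfloor\Lambda/(2\epsilon)\rfloor\},\qquad m=\min\big\{\lfloor n/\nu\rfloor,\lfloor\sqrt{c_0N/\Lambda}\rfloor\big\}.
$$

The assumptions on $\delta$ make both numbers at least $1$. Set $\gamma=m\nu/n$. Then (i) holds.

Let $G_0,\dots,G_m$ be independent standard Gaussian $d\times r$ matrices. For $1\le i\le m$, define

$$
Z_i=G_0+G_i,\qquad W_i=\frac{Z_i}{10\sqrt d}\,\mathbf 1\{\|Z_i\|\le10\sqrt d\}.
$$

The dataset has $\nu$ copies of each $W_i$ and is padded with zeros. Let $M$ and $\bar Z$ be the averages of the $W_i$ and of the $Z_i$.

The Gaussian bound $\Pr[\|G_0\|>\sqrt d+\sqrt r+t]\le e^{-t^2/2}$ shows that $Z_i$ is truncated with probability at most $e^{-12.5}$. By Cauchy–Schwarz,

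$$
\mathbb E\|\bar Z-10\sqrt d\,M\|_F\le\sqrt{2Ne^{-12.5}}\le0.003\sqrt N. \tag{6}
$$

Since $\mathbb E\|\bar Z\|_F\ge\sqrt{2N/\pi}$, part (ii) follows.

For (iii), fact (P4) shows that $Y$ is $(\Lambda/2,\nu\sqrt\delta)$-DP as a function of $Z_1,\dots,Z_m$. If $G_i$ is replaced by an independent copy inside $Z_i$, the output becomes independent of $G_i$. Hence, for $i\ge1$ and $t\ge0$,

$$
\Pr[\langle Y,G_i\rangle>t]\le e^{\Lambda/2-t^2/2}+\nu\sqrt\delta .
$$

Integrate this bound, capped at $1$, over $[0,\sqrt N]$. Beyond $\sqrt N$, use $\Pr[\|G_i\|_F>\sqrt N+t]\le e^{-t^2/2}$. The result is

$$
\mathbb E\langle Y,G_i\rangle\le\sqrt\Lambda+3+\nu\sqrt{\delta N}\le4\sqrt\Lambda+\nu\sqrt{\delta N}.
$$

The centered Gaussian matrix $G_0-\sum_{i\ge1}G_i$ is uncorrelated with every $Z_j$, so it is independent of $Y$. Therefore $\mathbb E\langle Y,G_0\rangle=\sum_{i\ge1}\mathbb E\langle Y,G_i\rangle$, and

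$$
\mathbb E\langle Y,\bar Z\rangle=\Big(1+\frac1m\Big)\sum_{i\ge1}\mathbb E\langle Y,G_i\rangle\le8m\sqrt\Lambda+2n\sqrt{\delta N}\le0.001\sqrt N .
$$

Together with (6), this proves (iii). $\square$

**Theorem 8 (Optimality).** *There is a universal $c>0$ such that the following holds whenever $\epsilon\le1$ and $e^{-cd}\le\delta\le c/n^2$. In the worst case, every $(\epsilon,\delta)$-DP algorithm has*

*(a) excess empirical risk $\Omega(\mathcal R)$ on $\mathcal K$;*

*(b) excess population risk $\Omega(n^{-1/2}+\mathcal R)$ on $\mathcal K$;*

*(c) expected top-$k$ error $\Omega(k^{1-1/q}\min\{1,s\sqrt k\})$, for $k\le d/2$ and $q\in[2,\infty]$.*

*Proof.* Take $c=c_0/41$.

**(a)** We prove this part under the weaker assumptions of Lemma 7. Pad its matrices with zero columns to size $d\times p$.

If $\beta<s$, take $r=1$ and give each record $W$ the loss $-\langle X,W\rangle$. Since $\|\hat X\|_F\le1$, the expected excess risk is

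$$
\gamma\,\mathbb E\big(\|M\|_F-\langle\hat X,M\rangle\big)=\Omega(\min\{1,s\})=\Omega(\mathcal R).
$$

If $\beta\ge s$, take $r=\min\{p,\lfloor(\beta/s)^{2/3}\rfloor\}$ and give each record $W$ the loss

$$
f_W(X)=-\tfrac12\langle X,W\rangle+\frac\gamma2\max_{\|Y\|\le1}\Big\{\langle X,Y\rangle-\frac{\|Y\|_F^2}{2r}\Big\}.
$$

The maximizer $Y(X)$ is the Frobenius projection of $rX$ onto the operator-norm ball. Hence $\nabla f_W(X)=(\gamma Y(X)-W)/2$ has operator norm at most $1$. It is also $(\gamma r/2)$-Lipschitz in Frobenius norm, and $\gamma r\le sr^{3/2}\le\beta$. So $f_W$ is admissible.

The point $M/r$ lies in $\mathcal K$, and $Y(M/r)=M$. The expression in braces is $(1/r)$-strongly concave in $Y$. Comparing its values at $Y(X)$ and at $M$ gives

$$
\hat F(X)-\hat F(M/r)\ge\frac{\gamma}{4r}\|Y(X)-M\|_F^2 .
$$

Let $Y=Y(\hat X)$ and $\bar Y=Y/\|Y\|_F$, with $\bar Y=0$ if $Y=0$. The triangle inequality gives $\langle\bar Y,M\rangle\ge\|M\|_F-2\|Y-M\|_F$. By Lemma 7, $\mathbb E\|Y-M\|_F\ge\sqrt r/27$. The expected excess risk is therefore $\Omega(\gamma)=\Omega(\min\{1,s\sqrt r\})=\Omega(\mathcal R)$.

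**(b)** The term $n^{-1/2}$ is the classical non-private bound for the losses $\pm X_{11}$. For the other term we resample, as in [24]. Given a dataset, run the population algorithm on $n$ draws from it with replacement. The excess empirical risk of this procedure is at most the algorithm's worst-case excess population risk. It remains to check its privacy, which is immediate when $n=1$.

For $n\ge2$, fix two neighbors and an event. Let $J\sim\mathrm{Bin}(n,1/n)$ count the draws of the changed record. Let $z_j,z_j'$ be the probabilities of the event given $J=j$ on the two datasets. Then $z_0=z_0'$, and (P4) gives

$$
z_j\le e^{j\epsilon}(z_0+j\delta),\qquad z_j'\ge e^{-j\epsilon}z_0-j\delta .
$$

Moreover, $\mathbb Ee^{J\epsilon}\le e^{2\epsilon}$, $\mathbb EJe^{J\epsilon}\le e^{3\epsilon}$ and $\mathbb Ee^{-J\epsilon}\ge e^{-\epsilon}$. Thus $\mathbb Ez_J\le e^{3\epsilon}\mathbb Ez_J'+41\delta$. Now apply (a) with parameters $(3\epsilon,41\delta)$, which changes $\mathcal R$ by only a constant factor.

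**(c)** Use Lemma 7 with matrices of size $(d-k)\times k$, and replace each record $W$ by $(2k)^{-1/q}\operatorname{dil}(W)$. The new records have Schatten-$q$ norm at most $1$. The top $k$ eigenvalues of $\operatorname{dil}(M)$ sum to $\|M\|_*\ge\|M\|_F^2$, whose expectation is at least $k/169$.

A rank-$k$ projection has $\|P_{12}\|_F\le\sqrt k$. So every private output satisfies

$$
\mathbb E\langle P,\operatorname{dil}(M)\rangle=2\,\mathbb E\langle P_{12},M\rangle\le k/500 .
$$

The expected error is therefore $\Omega(\gamma k^{1-1/q})$. $\square$

## 6. Conclusions

We determined the cost of privacy for convex learning over the nuclear-norm ball. For square matrices and constant accuracy, the sample complexity grows as $\sqrt d$ for smooth losses and as $d$ for non-smooth ones. The saving comes from selecting a rank-one direction without releasing the gradient. The empirical and top-$k$ rates are tight up to universal constants. The exact logarithmic factors in the population rate remain open.

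## Appendix A. The Remaining Case of Theorem 4

We prove the bound $O(s\sqrt p)$ without using smoothness. This removes a factor $\sqrt{\ln 2p}$ from the empirical bound of [4]. The potential is a random playout in the sense of [25].

Let $G,G_1,\dots,G_T$ be independent standard Gaussian $d\times p$ matrices. Put $\tau^2=2pT/(\rho_\star n^2)$ and

$$
\Phi_t(S)=\mathbb E\|S+\tau\sqrt{T-t}\,G\| .
$$

Starting from $S_0=0$, define for $t=1,\dots,T$

$$
X_t=\nabla\Phi_{t-1}(S_{t-1}),\qquad g_t=\nabla\hat F(X_t),\qquad S_t=S_{t-1}-g_t+\tau G_t .
$$

Each $X_t$ is an average of subgradients of the operator norm, so it lies in $\mathcal K$. Return the average of the $X_t$. The Frobenius sensitivity of $g_t$ is at most $2\sqrt p/n$, so the algorithm is $\rho_\star$-zCDP by (P1) and (P2).

Smoothing a $1$-Lipschitz convex function with a Gaussian of scale at least $\tau$ makes its gradient $(1/\tau)$-Lipschitz in Euclidean norm [26]. Since $\|g_t\|_F^2\le p$,

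$$
\mathbb E[\Phi_t(S_t)\mid S_{t-1}]=\Phi_{t-1}(S_{t-1}-g_t)\le\Phi_{t-1}(S_{t-1})-\langle X_t,g_t\rangle+\frac p{2\tau}.
$$

Let $X^\circ$ minimize $\hat F$. Then $\mathbb E\Phi_T(S_T)\ge\mathbb E\langle X^\circ,S_T\rangle=-\sum_t\mathbb E\langle X^\circ,g_t\rangle$. Also $\Phi_0(0)\le2\tau\sqrt{Td}$. Summing over $t$ and using convexity, the excess risk is at most

$$
\frac1T\sum_t\mathbb E\langle X_t-X^\circ,g_t\rangle\le2\tau\sqrt{d/T}+\frac p{2\tau}=6\sqrt2\,s\sqrt p+\frac p{2\tau}.
$$

The last term is at most $s\sqrt p$ for large enough $T$. $\square$

## Appendix B. Proof of Theorem 6

We combine four known ideas:

- regularization by entropy plus a logarithmic barrier [27];
- the release of Gaussian samples from a stable covariance [28];
- the Scrooge ensemble [29];
- sparsification by sampling extreme points, used for privacy on the simplex in [30].

**The algorithm.** Work on $\mathcal D_d$. Fix an integer $m\ge1$ and a number $\lambda\ge9s\sqrt{m+\Lambda}$. Compute

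$$
X=\arg\min_{\mathcal D_d}\ \hat F+\lambda\Psi,\qquad\Psi(X)=\operatorname{tr}(X\ln X)-\tfrac1d\ln\det X .
$$

Draw $v_1,\dots,v_m$ independently from the law $P_X$ that has density $\|v\|_2^2$ with respect to $N(0,X)$. This is a probability law because $\operatorname{tr}X=1$. Put $u_j=v_j/\|v_j\|_2$ and return $\hat X=\frac1m\sum_ju_ju_j^\top$. By construction, $\mathbb E[u_ju_j^\top\mid X]=X$.

**Stability.** Let $X,X'$ be the minimizers on two neighbors. Both are positive definite. Their optimality conditions and the convexity of $\hat F$ give

$$
\lambda\langle\nabla\Psi(X)-\nabla\Psi(X'),X-X'\rangle\le\tfrac2n\|X-X'\|_* .
$$

Write $X'=X^{1/2}(I+W)X^{1/2}$, and let $w_i>-1$ be the eigenvalues of $W$. The barrier contributes $J/d$ to the inner product, where $J=\sum_iw_i^2/(1+w_i)$. The entropy contributes at least $\|X-X'\|_*^2$, by two applications of the quantum Pinsker inequality $\operatorname{tr}X(\ln X-\ln X')\ge\frac12\|X-X'\|_*^2$. Writing $x=\|X-X'\|_*$, we get $x^2+J/d\le2x/(\lambda n)$. Hence

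$$
\|X-X'\|_*\le\frac2{\lambda n},\qquad J\le\frac d{(\lambda n)^2}\le\frac{\epsilon^2}{81\Lambda(m+\Lambda)}. \tag{7}
$$

In particular every $w_i\le1$, so $\|W\|_F^2\le2J$.

**Privacy.** Let $\alpha=1+2\Lambda/\epsilon$, so that $2\le\alpha\le3\Lambda/\epsilon$. By (7), $\alpha\|W\|\le1/2$. A Gaussian integral gives

$$
e^{(\alpha-1)D_\alpha(P_X\|P_{X'})}=\frac{\det(I+W)^{\alpha/2}}{\det(I+\alpha W)^{1/2}}\ \operatorname{tr}\big(X(I+W)(I+\alpha W)^{-1}\big).
$$

For $|z|\le1/2$ we have $z-z^2\le\ln(1+z)\le z$. So the logarithm of the first factor is at most $\alpha^2\|W\|_F^2/2\le\alpha(\alpha-1)\|W\|_F^2$.

For the second factor, use $\operatorname{tr}(XW)=\operatorname{tr}X'-\operatorname{tr}X=0$ together with

$$
\frac{1+w}{1+\alpha w}=1-(\alpha-1)w+\frac{\alpha(\alpha-1)w^2}{1+\alpha w}.
$$

These show that the factor is at most $1+2\alpha(\alpha-1)\|W\|_F^2$.

Thus $D_\alpha(P_X\|P_{X'})\le3\alpha\|W\|_F^2\le6\alpha J$. By (P1) and (7), the $m$ samples have divergence at most $6m\alpha J\le\epsilon/2$. Fact (P3) now gives $(\epsilon,\delta)$-DP.

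**Accuracy.** Let $X^\circ$ minimize $F$, and put $X^\bullet=(1-\frac1n)X^\circ+\frac{I}{dn}$. We have $\Psi\ge0$ on $\mathcal D_d$ and $\Psi(X^\bullet)\le\ell$. Therefore

$$
\mathbb E\hat F(X)\le F(X^\bullet)+\lambda\ell\le F(X^\circ)+2/n+\lambda\ell .
$$

By (7), replacing one record changes the value of any loss at $X$ by at most $2/(\lambda n)$. This uniform stability gives $\mathbb E[F(X)-\hat F(X)]\le2/(\lambda n)$ [31].

Given $X$, the points $\frac1m\big(\sum_{l\le j}u_lu_l^\top+(m-j)X\big)$, for $j=0,\dots,m$, form a martingale in $\mathcal D_d$ from $X$ to $\hat X$. Each step has nuclear norm at most $2/m$. By smoothness, each step raises the expected value of $F$ by at most $2\beta/m^2$. Altogether,

$$
\mathbb EF(\hat X)-F(X^\circ)\le\frac2n+\lambda\ell+\frac2{\lambda n}+\frac{2\beta}m .
$$

Taking $m=\max\{1,\lceil(\beta/(\ell s))^{2/3}\rceil\}$ and $\lambda=\max\{9s\sqrt{m+\Lambda},(n\ell)^{-1/2}\}$ proves the first claim.

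For the second claim we use the following result of [4]. Suppose that a compact convex domain in $\mathbb R^N$ has a regularizer of range $\Gamma$ that is $1$-strongly convex in a given norm. Then convex losses that are $1$-Lipschitz in that norm admit $(\epsilon,\delta)$-DP excess population risk

$$
O\Big(\sqrt\Gamma\,\big(n^{-1/2}+\sqrt{N\Lambda}/(\epsilon n)\big)\Big).
$$

For $\mathcal K$ we have $N=dp$ and $\Gamma=O(\ln2p)$, which gives $\tilde O(n^{-1/2}+s\sqrt p)$. The best of this algorithm, ours, and the constant output $0$ has excess population risk $\tilde O(n^{-1/2}+\mathcal R)$. $\square$
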